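# Correlated equilibria in multi-objective normal form games: a complexity classification of all increasing utility functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the scalarised expected returns (SER) criterion, an agent applies a utility function to her expected payoff vector. We determine, for every continuous increasing utility function whose values can be compared efficiently, how hard it is to approximate a single-signal correlated equilibrium. With a fixed number of players, there is a fully polynomial-time approximation scheme (FPTAS) if all indifference sets are hyperplanes. In every other case the problem is PPAD-complete, even against one opponent with linear utility. In polymatrix games it is PPAD-complete at constant accuracy unless the hyperplanes are also parallel. No smoothness or convexity is assumed. For preferences over lotteries, the two boundaries are the betweenness and independence axioms.

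## 1 Introduction

Agents in a multi-agent system often have to balance several objectives. In the utility-based approach, each agent receives a payoff vector and ranks vectors with her own utility function. If she cares about average performance over many plays, the utility is applied after the expectation. This is the SER criterion.

Rădulescu et al. (2020) showed that a multi-objective normal form game (MONFG) can lack a Nash equilibrium under SER and still have a *single-signal correlated equilibrium*. They asked whether such equilibria always exist, and proposed extending the linear duality proof of Hart and Schmeidler (1989) to SER. That extension matters because linear programming is what makes correlated equilibria easier to compute than Nash equilibria.

Existence follows from a fixed point argument of Crawford (1990). This paper determines exactly when the computational advantage survives. The answer depends only on the shape of the indifference sets.

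| Indifference sets | Fixed number $n\ge2$ of players | Polymatrix games |
|---|---|---|
| Parallel hyperplanes | FPTAS | FPTAS |
| Hyperplanes, not all parallel | FPTAS | PPAD-complete |
| Anything else | PPAD-complete | PPAD-complete |

*Table 1: The complexity of single-signal correlated equilibria for a fixed utility function. Hardness for a fixed number of players is under polynomial-time Turing reductions.*

Our contributions are:

1. We give an FPTAS for a fixed number of players whose indifference sets are hyperplanes (Theorem 4.3).
2. We prove that *every* utility function that is not ordinally linear makes polymatrix games PPAD-hard at constant accuracy (Theorem 4.7).
3. We prove that *every* utility function with a curved indifference set makes two-player games PPAD-hard (Theorem 4.8). This includes both utility functions of Rădulescu et al., with two objectives and explicit payoff tables.
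4. We obtain the same classification for all continuous monotone preferences over lotteries on finitely many prizes (Corollary 4.9).

Section 2 gives the background and Section 3 discusses earlier work. Section 4 proves the classification, and Section 5 lists what remains open.

## 2 Background

### 2.1 Multi-Objective Normal-Form Games

Fix a number $d$ of objectives and a rational polytope $\Omega\subseteq[0,1]^d$ with non-empty interior. We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the maximum norm, and $[E]$ for the indicator of an event $E$.

**Definition 2.1 (MONFG).** An MONFG has players $1,\dots,n$, finite action sets $A_i$, payoff functions $p_i:\prod_jA_j\to\Omega$ and utility functions $u_i:\Omega\to\mathbb R$. It is a *polymatrix* game if the players are the vertices of a graph and $p_i$ is given as a sum of tables, one for each edge at $i$.

For a belief $q$ about the other players' actions, $p_i(a,q)$ is the expected payoff vector of action $a$. Under SER, $a$ is a *best response* to $q$ if it maximises $u_i(p_i(a,q))$.

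**Definition 2.2 (Single-signal CE; Rădulescu et al., 2020).** A distribution $\sigma$ over action profiles is a single-signal correlated equilibrium (CE) if each action recommended with positive probability is a best response to the belief obtained by conditioning $\sigma$ on it.

#### Example

Let $u(y)=y_1^2+y_2^2$, and give the row player the payoffs in Table 2.

| | L | R |
|---|---|---|
| Pass | $(1,0)$ | $(0,1)$ |
| Report | $(0.6,0.6)$ | $(0.6,0.6)$ |

*Table 2: A non-convex best-response region.*

She passes when she is nearly sure of L or nearly sure of R, and reports in between. The recommendation "pass" induces only one belief, so a mediator can use it for one extreme but not for both. Our hardness proofs rest on this restriction.

### 2.2 Utility Functions

**Definition 2.3.** A function $u:\Omega\to\mathbb R$ is *admissible* if it is continuous and $u(y')>u(y)$ whenever $y'$ exceeds $y$ in every coordinate. An admissible $u$ is

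- *ordinally linear* if it is a strictly increasing function of $w\cdot y$ for some weight vector $w$;
- *flat* if it is both quasiconcave and quasiconvex;
- *curved* if it is not flat.

Flatness means that the indifference sets in $\operatorname{int}\Omega$ are sections of hyperplanes. Indeed, if $u$ is flat, a hyperplane separates the open convex subsets $\{u<c\}$ and $\{u>c\}$ of $\operatorname{int}\Omega$, and every interior point with $u=c$ lies in the closure of both. The converse follows by continuity.

On $[0,1]^2$, the function $y_1/(2-y_2)$ is flat but not ordinally linear. The functions $y_1^2+y_2^2$ and $y_1y_2$ of Rădulescu et al. are curved, as is $\min(y_1,y_2)$.

### 2.3 Pure-Circuit

An instance of Pure-Circuit is a set of nodes and gates, possibly with cycles. Each node is an output of exactly one gate and an input of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following rules.

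- NOR (two inputs) and NOT (one input): if all inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- PURIFY (one input, two outputs): at least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1 and Corollary 2.3).

## 3 Related Work

Röpke et al. (2022) prove that Nash equilibria exist under SER for continuous quasiconcave utilities. Our results show that quasiconcavity does not make correlated equilibria tractable.

The closest models come from game theory without expected utility. Crawford (1990) introduces equilibrium in beliefs, which gives a single-signal CE in product form. Keskin (2016) defines the analogue of Definition 2.2 for cumulative prospect theory, and proves existence and non-convexity. Phade and Anantharam (2017, 2018) show that this equilibrium set can be disconnected, that calibrated learning can fail to reach it, and that the revelation principle fails. That failure is the phenomenon in Table 2. Fiat and Papadimitriou (2010) prove that deciding the existence of Nash equilibria is NP-complete for several risk valuations.

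With linear utilities, an exact CE of a polymatrix game can be found in polynomial time (Papadimitriou and Roughgarden, 2008; Jiang and Leyton-Brown, 2015). Correlated equilibria are known to become PPAD-hard with coupled constraints (Bernasconi et al., 2025), with high-dimensional strategy sets (Anagnostides et al., 2026a), and when all recommendations must give the same expected payoff (Anagnostides et al., 2026b). Our games have none of these features, and we know of no earlier classification by utility function.

We borrow three techniques. Guessing each player's utility level and then solving a linear programme is the method of Anagnostides et al. (2026b). The link between correlated equilibria and calibrated forecasts is due to Foster and Vohra (1997), and Anagnostides et al. (2026a) use it with quadratic losses and convex test functions, as we do. Simulating many agents by two through generalised matching pennies is standard (Daskalakis et al., 2009; Chen et al., 2009). The new steps are a chain of forecasters that removes the mediator's randomness, and its implementation from an arbitrary non-linearity.

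## 4 Computing Equilibria in MONFGs

Section 4.1 defines approximate equilibria and Section 4.2 proves the upper bounds. Section 4.3 reduces Pure-Circuit to a network of forecasters, which Sections 4.4 and 4.5 realise as games.

### 4.1 Definitions

Equilibria depend only on how $u_i$ orders vectors, so we measure errors in payoff units.

**Definition 4.1 ($\varepsilon$-CE).** An action $a$ is an *$\varepsilon$-best response* to $q$ if for every action $a'$ there are $y,y'\in\Omega$ with
$$\|y-p_i(a,q)\|\le\varepsilon,\qquad \|y'-p_i(a',q)\|\le\varepsilon,\qquad u_i(y)\ge u_i(y').$$
A recommendation is *good* if it is an $\varepsilon$-best response to the belief it induces. A distribution is an *$\varepsilon$-CE* if each player's recommendation is good with probability at least $1-\varepsilon$.

For payoffs more than $\varepsilon$ from the boundary of $\Omega$, the condition reads
$$u_i(p_i(a,q)+\varepsilon\mathbf 1)\ge u_i(p_i(a',q)-\varepsilon\mathbf 1).\tag{1}$$
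For Lipschitz $u_i$, a good recommendation loses $O(\varepsilon)$ utility. Our hard games have payoffs in a fixed compact subset of $\operatorname{int}\Omega$, where the converse holds for all the examples in Section 2.2. For those functions the results therefore also hold with additive error.

The utility functions are fixed, and the input consists of rational payoffs and $\varepsilon$. An FPTAS runs in time polynomial in the input size and $1/\varepsilon$. For polymatrix games, the output may have any form from which each player's marginal can be computed efficiently. By "in PPAD" we mean polynomial-time reducible to a problem in that class.

The upper bounds assume that $u_i(y)\ge u_i(y')$ can be decided in polynomial time for rational $y,y'$. The lower bounds need no such assumption.

### 4.2 Existence and Tractable Cases

**Theorem 4.2.** *Every MONFG with continuous utilities has a single-signal CE. Finding an $\varepsilon$-CE is in PPAD, for explicit and for polymatrix games.*

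*Proof.* We discretise Crawford's argument. Let each $f_i$ be any map from mixed-strategy profiles to $A_i$, and let $\delta>0$. We claim:

$(\ast)$ There is a mixed-strategy profile $\pi$ such that each action in the support of each $\pi_i$ equals $f_i(\pi')$ for some $\pi'$ with $\sum_j\|\pi'_j-\pi_j\|_1\le\delta$.

Put $m=\sum_i|A_i|$, and take the standard triangulation of $[0,1]^m$ with mesh at most $\delta/2m$. At a vertex $z$, project $z$ onto the set of mixed-strategy profiles, apply the maps $f_i$, and let $F(z)$ be the indicator vector of the resulting action profile. Extend $F$ affinely to each simplex.

By Brouwer's theorem, some $z$ has $\|F(z)-z\|\le\delta/2m$. Set $\pi=F(z)$. The vertices of a simplex containing $z$ are within $\delta/m$ of $\pi$, and Euclidean projection does not expand distances. This gives $(\ast)$.

If $f_i$ selects best responses, all recommendations of the product distribution $\pi$ are $\delta$-best responses. A limit point as $\delta\to0$ is an exact CE. Moreover, $F$ is computable in polynomial time and has Lipschitz constant polynomial in $m/\delta$. Finding almost fixed points of such maps is in PPAD (Etessami and Yannakakis, 2010). ∎

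**Theorem 4.3.** *There is an FPTAS for (a) polymatrix games with a fixed ordinally linear utility, and (b) games with a fixed number of players whose utilities are all flat.*

*Proof.* (a) Normalise $w$ so that $w\cdot\mathbf 1=1$. For an interior point $x$, a coordinate vector $e_o$ and a small $r>0$, the weight $w_o$ is the solution $t$ of $u(x+re_o)=u(x+rt\mathbf 1)$. Bisection therefore gives a rational $\hat w$ with $\|\hat w-w\|_1\le\varepsilon\Delta$, where $\Delta>0$ is the length of the range of $w\cdot y$ on $\Omega$.

Compute an exact CE of the game scalarised by $\hat w$. The expected payoffs $y$ of obeying and $y'$ of deviating satisfy $w\cdot(y-y')\ge-\varepsilon\Delta$. Moving $y$ a fraction $\varepsilon$ towards a maximiser of $w$, and $y'$ the same fraction towards a minimiser, verifies Definition 4.1.

(b) Let $\mathcal N\subset\Omega$ be a rational $\varepsilon/2$-net of size $O(\varepsilon^{-d})$. For $(z_1,\dots,z_n)\in\mathcal N^n$, put
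$$U_i=\operatorname{conv}\{g\in\mathcal N:u_i(g)\ge u_i(z_i)\},\qquad L_i=\operatorname{conv}\{g\in\mathcal N:u_i(g)\le u_i(z_i)\}.$$
Ask for a $\sigma$ such that, for every recommendation $a$ to player $i$ with induced belief $q$,

- $p_i(a,q)$ is within $\varepsilon$ of $U_i$, and
- $p_i(a',q)$ is within $\varepsilon$ of $L_i$ for all $a'$.

After multiplication by the probability of $a$, these conditions are linear in $\sigma$ and in multipliers for the net points. We obtain polynomially many linear programmes of polynomial size. By flatness, $u_i\ge u_i(z_i)$ on $U_i$ and $u_i\le u_i(z_i)$ on $L_i$, so every solution is an $\varepsilon$-CE.

It remains to show that one programme is feasible. Let $\operatorname{rd}$ round to a nearest net point. Apply $(\ast)$ with $\delta=\varepsilon/2$ and with $f_i(\pi')$ maximising $u_i(\operatorname{rd}p_i(a,\pi'_{-i}))$. Each supported action $a$ of player $i$ has a witness $\pi^a$. Put $g_a=\operatorname{rd}p_i(a,\pi^a_{-i})$, and let $z_i=g_{a^*}$ have the least utility among these points.

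Then $g_a\in U_i$ for all supported $a$, and $\operatorname{rd}p_i(a',\pi^{a^*}_{-i})\in L_i$ for all $a'$. These points are within $\varepsilon$ of the corresponding payoffs at $\pi$, so $\pi$ is feasible. ∎

### 4.3 A Forecasting Network

Reductions to Nash equilibrium store a number as the mean of an action and let another player compare it with a threshold. A mediator can defeat this by revealing the realised action. We counter her with a chain of agents that preserves the mean of a random variable while forcing it to become nearly constant.

Let $K=10^6$ and $H=\{0,1/K,\dots,1\}$. A *window* is an interval $[\alpha,\beta]$ with $\alpha<\beta$ in $H$. Let $Z=\{0,\xi,2\xi,\dots,1\}$, where $1/\xi$ is a large constant multiple of $K$. A *cell* has a window and three agents:

- a *register*, who chooses $(X,P,M)\in Z^3$, and for whom we write $Y=PX+M$;
- a *sensor*, who chooses $a\in\Gamma\cup\{\varnothing\}$, where $\Gamma\subset[\alpha,\beta]$ is a finite set of *labels* and $\varnothing$ means "pass";
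- a *relay*, who chooses $R\in Z$.

A *sweep* is a sequence of cells, one for each window. Each node $\nu$ of a Pure-Circuit instance receives a chain of $2K^2$ sweeps. The *input relays* of its first cell are the last relays in the chains of the input nodes of the gate that outputs $\nu$. Every other cell has the preceding relay as its only input.

A register is joined by edges to her input relays, her sensor and her own relay. The graph has degree at most four. Losses are attached to edges as follows.

- The register loses $(X-R')^2$ for each input relay $R'$.
- The register also loses $(P-[a=\varnothing])^2+(M-\hat a)^2$, where $\hat a=a$ for a label and $\hat a=0$ for a pass.
- The relay loses $(R-g(Y))^2$.

Here $g(Y)=\min(Y,1)$, except in the last cell of a chain. There we use $g(Y)=[Y<0.3]$ for NOR and NOT, and $[Y>0.3]$ and $[Y>0.7]$ for the two outputs of PURIFY.

**Definition 4.4 ($\zeta$-solution).** A $\zeta$-solution assigns to each edge a distribution over the actions of its two agents, such that:

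1. each agent's marginals on her edges are within $\zeta$ of one another in total variation;
2. no register or relay can lower her total expected loss by more than $\zeta$ by replacing her action with a function of it;
3. on each sensor's edge,
$$\sum_{\gamma\in\Gamma}\big|\mathbb E\,(X-\gamma)[a=\gamma]\big|\le\zeta,\qquad \min\big\{\mathbb E\,(X-\alpha)[a=\varnothing],\ \mathbb E\,(\beta-X)[a=\varnothing]\big\}\le\zeta .$$

Condition 3 says that labels are accurate forecasts of $X$, and that the mean of $X$ given a pass lies essentially outside the window.

**Lemma 4.5.** *There is an absolute constant $\zeta_0>0$ such that, for $\xi\le\zeta\le\zeta_0$, every $\zeta$-solution gives a solution of the Pure-Circuit instance as follows. Node $\nu$ receives $0$ if the mean $\bar R_\nu$ of its last relay is at most $0.1$, receives $1$ if it is at least $0.9$, and receives $\bot$ otherwise.*

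*Proof.* The chain length is an absolute constant, and so are all implied constants in this proof. By condition 1, it does not matter on which edge we evaluate a bounded function of one agent's action, up to $O(\zeta)$.

*Step 1: forecasts are calibrated.* Let $F$ be one of $X,P,M,R$. It has a target $T_e\in[0,1]$ on each of one or two edges $e$. Let $\psi$ be a function of the agent's action with $|\psi|\le1$. Replacing $F$ by the point of $Z$ nearest to $F\pm\sqrt\zeta\,\psi$ changes the loss on $e$ by at most $\pm2\sqrt\zeta\,\psi\,(F-T_e)+2\zeta$. Condition 2 gives
$$\Big|\sum_e\mathbb E\,\psi\,(T_e-F)\Big|=O(\sqrt\zeta).\tag{2}$$

*Step 2: dispersion never increases.* Write $F\preceq F'$ if $\mathbb E\varphi(F)\le\mathbb E\varphi(F')+O(\sqrt\zeta)$ for every convex 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$. Let $X'$ equal $X$ if the sensor passes, and equal her label otherwise. We claim that
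$$X_{\rm next}\preceq R\preceq Y\preceq X'\preceq X,\tag{3}$$
where in the last cell only $Y\preceq X'\preceq X$ is asserted. Each relation uses the subgradient inequality $\varphi(t)\ge\varphi(f)+\varphi'(f)(t-f)$.

- For $X'\preceq X$, apply it at each label and use the first half of condition 3.
- For $Y\preceq X'$, note that $X'-Y=X([a=\varnothing]-P)+(\hat a-M)$. Apply (2) with $\psi=\varphi'(Y)X$ and with $\psi=\varphi'(Y)$.
- In the same way, (2) gives $R\preceq\min(Y,1)$ and $X_{\rm next}\preceq R$. The truncation is harmless, because $Y\preceq X'$ implies $\mathbb E(Y-1)_+=O(\sqrt\zeta)$.

Let $m_\nu$ be the average of the means of the chain's input relays. By (2) with $\psi=1$ and (3) with $\varphi(t)=\pm t$, all variables in (3) have mean $m_\nu+O(\sqrt\zeta)$.

*Step 3: a cell leaves unequal tails.* Put $L=\mathbb E(\alpha-X')_+$ and $U=\mathbb E(X'-\beta)_+$. Only passes contribute to these. For $X\in[0,1]$,
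$$\beta-X\ge(1+\beta-\alpha)(\alpha-X)_+-(X-\beta)_+,$$
and symmetrically for $X-\alpha$. Multiply by $[a=\varnothing]$ and use the second half of condition 3. This gives
$$(1+\beta-\alpha)\min(L,U)\le\max(L,U)+\zeta.\tag{4}$$

*Step 4: each sweep makes progress.* Define
$$\Phi(X)=\sum_{z\in H}\big(\mathbb E(z-X)_++\mathbb E(X-z)_+\big)\in[0,K+1].$$
Suppose a sweep starts with $X$ of mean $\mu$ and $\mathbb E|X-\mu|\ge4c$, where $c=1/800$. Then $\mathbb E(\mu-X)_+=\mathbb E(X-\mu)_+\ge2c$.

Let $\alpha\in H$ be largest with $\mathbb E(\alpha-X)_+\le c$, and let $\beta\in H$ be smallest with $\mathbb E(X-\beta)_+\le c$. Both expectations are monotone and 1-Lipschitz in the endpoint. Hence $\alpha\le\mu-c$ and $\beta\ge\mu+c$, and both expectations are at least $c-1/K$.

The sweep contains a cell with this window. By (3) and (4), after that cell one of the two expectations is at most $c/(1+2c)+O(\sqrt\zeta)$, and it stays so. Since $2c^2/(1+2c)>3/K$, it has fallen by at least $2/K-O(\sqrt\zeta)$. No term of $\Phi$ rises by more than $O(\sqrt\zeta)$. For small $\zeta$, therefore, $\Phi$ falls by at least $1/K$ before the next sweep starts.

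This can happen at most $K(K+1)$ times, so some sweep starts with $\mathbb E|X-\mu|<1/200$. By (3), the last cell has $\mathbb E|Y-m_\nu|\le0.01$.

*Step 5: the gates hold.* By Markov's inequality, $|Y-m_\nu|<0.15$ with probability at least $0.93$. By (2), $\bar R_\nu=\mathbb Eg(Y)+O(\sqrt\zeta)$. So $\nu$ receives the bit $g(m_\nu)$ whenever $m_\nu$ is at least $0.15$ from the threshold.

For NOR and NOT, we have $m_\nu\le0.1$ if all inputs are $0$, and $m_\nu\ge0.45$ if some input is $1$. For PURIFY, an input in $\{0,1\}$ is copied to both outputs. In addition, the first output is $1$ if $m_\nu\ge0.5$, and the second is $0$ if $m_\nu\le0.5$. ∎

### 4.4 Polymatrix Games

Registers and relays can be implemented with any admissible utility, by placing their payoffs on a line in direction $\mathbf 1$. Only the sensors need non-linearity. We first extract a usable local shape from an arbitrary curved function. The function $G$ below is a local form of the benefit function of Luenberger (1992).

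**Lemma 4.6.** *Let $u$ be curved. There are points $x,y^\circ\in\operatorname{int}\Omega$, a vector $v$ with $\|v\|\le1$, constants $r,\eta>0$, and a 1-Lipschitz function $G$ on $Q=\{y:\|y-y^\circ\|\le r\}\subset\operatorname{int}\Omega$, such that $G(y^\circ)=0$ and $u(y-G(y)\mathbf 1)=u(x)$. One of two cases holds:*

- *(cap) $G(y^\circ+tv)\le-\eta t^2$ for $|t|\le r$;*
- *(dip) $G$ is convex and $G(y^\circ+tv)\ge\eta t^2$ for $|t|\le r$.*

*Moreover, for $y\in Q$ and small $\lambda>0$,*
$$u(y)\ge u(x-\lambda\mathbf 1)\Rightarrow G(y)\ge-O(\lambda^{1/d}),\qquad u(y)\le u(x+\lambda\mathbf 1)\Rightarrow G(y)\le O(\lambda^{1/d}).\tag{5}$$

*Proof.* Suppose first that $u$ is not quasiconvex. By continuity, there is a segment $z_t$, $t\in[0,1]$, in $\operatorname{int}\Omega$ on which the maximum of $u$, attained at $x_0$, exceeds the values at both ends. Choose $\rho>0$ so that the closed $3\rho$-neighbourhood of the segment lies in $\operatorname{int}\Omega$.

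Take $x=x_0-t_0\mathbf 1$, with $t_0>0$ so small that $u(x)$ exceeds $u(z_0)$, $u(z_1)$ and $\max_tu(z_t-\rho\mathbf 1)$. Monotone functions are differentiable almost everywhere, so we may also arrange that
$$\Lambda(t)=\operatorname{vol}\{y\in\Omega:u(y)\le u(x+t\mathbf 1)\}$$
is differentiable at $0$.

For $y$ within $\rho$ of the segment, let $G(y)$ be the $t\in[-\rho,\rho]$ with $u(y-t\mathbf 1)=u(x)$, truncated to $\pm\rho$ when there is none. Monotonicity makes $G$ 1-Lipschitz, and $G(y+t\mathbf 1)=G(y)+t$ wherever there is no truncation. On the segment, $G$ is negative at both ends and has its maximum in $(0,\rho)$.

For small $\eta>0$, the function $G(z_t)-\eta t(1-t)$ therefore has a positive maximum at an interior point $t^*$. With $m=\eta(1-2t^*)$, this gives
$$G(z_{t^*+t})\le G(z_{t^*})+mt-\eta t^2.$$
Put $y^\circ=z_{t^*}-G(z_{t^*})\mathbf 1$ and $v=z_1-z_0-m\mathbf 1$. There is no truncation near $z_{t^*}$ or $y^\circ$. Rescaling $v$ and $\eta$ and taking a small rational $r$ gives the cap case.

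If $u$ is quasiconvex, then it is not quasiconcave, and the same argument applies with signs reversed. Convexity of $\{u\le u(x)\}$ makes $G$ convex on $Q$. This is the dip case.

For (5), suppose that $u(y)\ge u(x-\lambda\mathbf 1)$ and $G(y)=-t<0$. On the open cube with opposite corners $y$ and $y+t\mathbf 1$, the utility lies strictly between $u(x-\lambda\mathbf 1)$ and $u(x)$. Hence $t^d\le\Lambda(0)-\Lambda(-\lambda)=O(\lambda)$. The other implication is symmetric. ∎

From now on, implied constants may depend on $u$, but not on $\xi$ or the circuit. For a window $[\alpha,\beta]$ and a small $h>0$, we define affine maps $y_a(s)$, $s\ge0$. They satisfy $\|y_a(s)-y^\circ\|=O(h(1+s))$, and the bounds below hold whenever $h(1+s)$ is small.

**Cap case.** Let $\Gamma$ be a grid on $[\alpha,\beta]$ of mesh at most $\xi^2h/2$. For $\gamma\in\Gamma$, put $y_\gamma(s)=y^\circ+h(s-\gamma)v+\xi^2h^2\mathbf 1$. The cap inequality and the Lipschitz bound give
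$$G(y_\gamma(s))\le h^2\big(\xi^2-\eta(s-\gamma)^2\big),\qquad \max_\gamma G(y_\gamma(s))\ge\tfrac12\xi^2h^2\ \text{ if }s\in[\alpha,\beta].\tag{6}$$

**Dip case.** Let $\Gamma=Z\cap[\alpha,\beta]$. Let $y_\varnothing$ be the affine map sending $\alpha$ and $\beta$ to the two points $y^\circ\mp hv-G(y^\circ\mp hv)\mathbf 1$. The convex function $G(y_\varnothing(s))$ vanishes at $\alpha$ and $\beta$, and is at most $-\eta h^2$ at their midpoint. Hence
$$\begin{aligned}G(y_\varnothing(s))&\le-\eta h^2\min(s-\alpha,\beta-s)&&\text{if }s\in[\alpha,\beta],\\ G(y_\varnothing(s))&\ge\eta h^2\operatorname{dist}(s,[\alpha,\beta])&&\text{otherwise.}\end{aligned}\tag{7}$$

**Theorem 4.7.** *Let $u$ be admissible and not ordinally linear. There is a constant $\varepsilon>0$ such that finding an $\varepsilon$-CE is PPAD-hard in polymatrix games in which all players have utility $u$, the degree is at most four, and the action sets have constant size.*

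*Proof.* For each window we construct affine maps $y_a:[0,1]\to\operatorname{int}\Omega$, $a\in\Gamma\cup\{\varnothing\}$, with the following property.

$(\dagger)$ If a label $\gamma$ maximises $u(y_a(s))$, then $|s-\gamma|=O(\xi)$. If $\varnothing$ does, then $\min(s-\alpha,\beta-s)\le\xi$.

In the cap case, take $y_\varnothing\equiv x$ and use (6). In the remaining cases, it suffices to find affine maps $y_\varnothing$ and $\bar y$ with
$$u(\bar y(s))>u(y_\varnothing(s))\text{ on }[\alpha+\xi,\beta-\xi],\qquad u(\bar y(s))<u(y_\varnothing(s))\text{ off }(\alpha-\xi,\beta+\xi).\tag{8}$$
Indeed, put $y_\gamma(s)=\bar y(s)+\lambda(2\gamma s-\gamma^2)\mathbf 1$ for $\gamma\in Z\cap[\alpha,\beta]$. For small $\lambda>0$, compactness shows that (8) holds with each $y_\gamma$ in place of $\bar y$. The best label is one nearest to $s$, so $(\dagger)$ follows. In the dip case, (7) gives (8) with $\bar y\equiv x$.

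Now let $u$ be flat. Its indifference hyperplanes are not all parallel, so their normal fails to be locally constant at some interior level. Take an interior point $x$ at that level. Let $w(t)$ be the normal of the hyperplane through $x+t\mathbf 1$, scaled so that $w(t)\cdot\mathbf 1=1$. Then $u(y)-u(x+t\mathbf 1)$ has the sign of $w(t)\cdot(y-x)-t$.

Because these hyperplanes do not cross, $w$ is Lipschitz near $0$. To see this, fix a small $r>0$, and take small $t<t'$ and any $e$ with $\|e\|\le r$. The point $x+e+(t-w(t)\cdot e)\mathbf 1$ is indifferent to $x+t\mathbf 1$, so it is worse than $x+t'\mathbf 1$. Thus $(w(t')-w(t))\cdot e<t'-t$.

A non-constant Lipschitz function has a non-zero derivative somewhere. After moving $x$, we may assume that $w'(0)\ne0$. Since $w'(0)\cdot\mathbf 1=0$, the vectors $w(0)$ and $w'(0)$ are linearly independent. Choose $v$ with $w(0)\cdot v=0$ and $w'(0)\cdot v=-1$. With $t=s-(\alpha+\beta)/2$ and $\rho=(\beta-\alpha)/2$, put
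$$y_\varnothing(s)=x+ht\mathbf 1,\qquad \bar y(s)=y_\varnothing(s)+htv+h^2\rho^2\mathbf 1.$$
Then $w(ht)\cdot(\bar y(s)-x)-ht=h^2(\rho^2-t^2+o(1))$ as $h\to0$, uniformly in $s$. This gives (8) for small $h$.

We now make every agent of the network a player. A sensor receives $y_a(X)$, so her expected payoff depends only on her conditional mean $s$ of $X$. By compactness and continuity, for small $\varepsilon$ her $\varepsilon$-best responses satisfy $(\dagger)$ with the bounds doubled. A register or relay with total loss $\ell\le4$ receives $x-\lambda\ell\mathbf 1$, for a small constant $\lambda$. By (1), in an $\varepsilon$-CE she can lower her expected loss by at most $2\varepsilon/\lambda+4\varepsilon$.

For small $\varepsilon$, the edge marginals of an $\varepsilon$-CE are therefore an $O(\xi)$-solution, and Lemma 4.5 applies once $\xi$ is small. Only finitely many different payoff tables occur. Replace them by rational tables that move each payoff by at most $\varepsilon/2$. An $\varepsilon/2$-CE of the rounded game is an $\varepsilon$-CE of the original. ∎

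### 4.5 Two-Player Games

With two players, one player must act for all sensors. The payoffs that make her divide her probability evenly between them are far larger than the curvature on which a sensor relies. The main task is to show that they cannot override it.

**Theorem 4.8.** *Let $u_1$ be curved and let $u_2$ be any admissible utility. Finding an $\varepsilon$-CE of a two-player MONFG with these utilities, for inverse polynomial $\varepsilon$, is PPAD-hard under polynomial-time Turing reductions.*

*Proof.* Apply Lemma 4.6 to $u_1$. We first build a game with real payoffs.

*Construction.* Give each cell two indices. At its *sensor index*, the row player has the sensor's actions and the column player has the register's. At its *relay index*, the row player has the relay's actions and the column player has a single action. Each player chooses an index and an action at that index. Every edge of the network thus corresponds to its own *block* $(i,j)$ of the payoff table.

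Let $N$ be the number of indices, and set
$$h=\xi/N^5,\qquad\theta=\xi^3h^2/N,\qquad\lambda=\theta^d,\qquad\kappa=\theta/N^2,\qquad\varepsilon=\theta\lambda\kappa.$$
For a sensor index $k$, let $S_k=NX$ if the column player chooses index $k$, and $S_k=0$ otherwise.

Call a row *bent* if it is a label in the cap case or a pass in the dip case. Call all other rows *straight*. Every index has a straight row, and every sensor index has a bent row. At the profile $((i,a),(j,b))$, the payoffs are
$$\begin{aligned}
\text{column player:}\quad&x-\lambda\big([i=j]+\kappa\ell_2\big)\mathbf 1,\\
\text{straight row:}\quad&x+\lambda\big([i=j]-\kappa\ell_1\big)\mathbf 1,\\
\text{bent row:}\quad&y_a(S_i)+\tfrac r2\big([i=j]-\tfrac2N[j\text{ is a relay index}]\big)\mathbf 1.
\end{aligned}$$
Here $\ell_2$ is the register's loss on block $(i,j)$. The loss $\ell_1$ is the relay's loss on that block if $i$ is a relay index, and is $(\gamma-S_i)^2$ if $a$ is a straight label $\gamma$. All other losses are zero. Thus $\kappa\ell_1,\kappa\ell_2\le\theta$. For small $\xi$, all payoffs are interior, and the bent payoffs are within $3r/4$ of $y^\circ$.

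Let $\sigma$ be an $\varepsilon$-CE, and let $\sigma_{ij}$ be the mass of block $(i,j)$. We show that the normalised blocks form an $O(\xi)$-solution. Recommendations that are not good have mass at most $\varepsilon$ for each player, and their contribution is absorbed in the error of every sum below.

*Step 1: incentive constraints.* Given a good recommendation, let $q_j$ be the conditional probability that the opponent's index is $j$. Let $\bar q$ be the average of $q_j$ over the $N/2$ relay indices. By (1),
$$q_j\le q_i+O(\theta)\quad\text{for a column at index }j\text{ and every }i,\tag{9}$$
$$q_j\le q_i+O(\theta)\quad\text{for a straight row at index }i\text{ and every }j.\tag{10}$$

For a row $(k,a)$ at a sensor index, put $s_a=\mathbb E[S_k\mid(k,a)]$. Given this recommendation, a bent row $(k,a')$ has expected payoff $y_{a'}(s_a)+\frac r2(q_k-\bar q)\mathbf 1$. Straight rows pay within $\lambda$ of $x$. Comparing the two through (1) and (5) gives
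$$G(y_a(s_a))+\tfrac r2(q_k-\bar q)\ge-O(\theta)\quad\text{if }a\text{ is bent},\tag{11}$$
$$G(y_{a'}(s_a))\le O(\theta)\quad\text{if }a\text{ is straight and }a'\text{ is bent}.\tag{12}$$
For (12) we also used $q_k\ge\bar q-O(\theta)$, which follows from (10).

*Step 2: all blocks have nearly equal mass.* Consider a good bent row at index $k$. Since $|G(y_a(s))|=O(Nh)$ for $s\in[0,N]$, (11) gives $\bar q\le q_k+O(Nh)$. Comparison with a bent row at any other sensor index $j$ gives $q_j\le q_k+O(Nh)$, by (1) and monotonicity. Together with (10), this shows that
$$q_i\ge1/N-O(Nh)\quad\text{for every good row at index }i.\tag{13}$$

Hence $\sigma_{ii}\ge\frac1N\sum_j\sigma_{ij}-O(Nh)$, and summing gives $\sum_i\sigma_{ii}\ge1/N-O(N^2h)$. By (9), $\sigma_{ij}\ge\sigma_{jj}-O(\theta)$. These three bounds imply that every block has mass at least $1/N^2-O(Nh)$. The masses sum to one, so
$$N^2\sigma_{ij}=1+O(N^5h)=1+O(\xi).\tag{14}$$

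*Step 3: conditions 1 and 2.* By (9), the column marginal of block $(i,j)$ dominates that of block $(j,j)$, up to total mass $O(\theta)$. By (10), for a relay index $i$, the row marginal of block $(i,i)$ dominates that of block $(i,j)$ in the same sense. With (14), the normalised marginals agree within $O(\xi)$.

Changing an action while keeping its index leaves the term $[i=j]$ unchanged. By (1) and (14), such changes lower the loss of a register or relay on the normalised blocks by at most $O(N^2\varepsilon/(\lambda\kappa))+O(\xi)=O(\xi)$.

*Step 4: bent rows receive no net subsidy.* Fix a sensor index $k$. For every relay index $j$, applying (9), (10) and (9) in turn gives
$$\sigma_{kk}\le\sigma_{jk}+O(\theta)\le\sigma_{jj}+O(\theta)\le\sigma_{kj}+O(\theta).$$
The error here is much smaller than in (14). Let $W_a$ be $N$ times the probability of row $(k,a)$. Averaging over $j$ gives $\sum_aW_a(q_k-\bar q)\le O(N\theta)$, where $q$ is the belief induced by $(k,a)$.

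By (10), the straight rows contribute at least $-O(N\theta)$ to this sum. The bent rows therefore contribute at most $O(N\theta)$. Summing (11) gives
$$\sum_{a\text{ bent}}W_a\,G(y_a(s_a))\ge-O(N\theta)=-O(\xi^3h^2).\tag{15}$$

*Step 5: condition 3.* By (14), $\sum_aW_a=1+O(\xi)$. We claim that
$$\sum_{\gamma\in\Gamma}W_\gamma|s_\gamma-\gamma|=O(\xi),\qquad W_\varnothing\min(s_\varnothing-\alpha,\beta-s_\varnothing)\le O(\xi).\tag{16}$$

In the cap case, (6) and (15) give $\sum_\gamma W_\gamma(s_\gamma-\gamma)^2=O(\xi^2)$, and Cauchy–Schwarz gives the first bound. If the pass is good, (6) and (12) force $s_\varnothing\notin[\alpha,\beta]$ for small $\xi$. This gives the second.

In the dip case, (7) and (15) give the second bound. For a good label $\gamma$, (7) and (12) put $s_\gamma$ within $O(\xi)$ of the window. Comparison with any other label $\gamma'$ gives $(\gamma-s_\gamma)^2\le(\gamma'-s_\gamma)^2+2\theta$. Hence $|s_\gamma-\gamma|=O(\xi)$, which gives the first bound.

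To transfer (16) to block $(k,k)$, let $V_a$ be $N^2$ times the mass of row $(k,a)$ in that block. By (13), $\sum_a(W_a-V_a)_+=O(N^3h)$. Both families of weights sum to $1+O(\xi)$, so $\sum_a|W_a-V_a|=O(\xi)$. For any $t\in[0,1]$, the definition of $S_k$ gives
$$N^2\,\mathbb E_\sigma\,(X-t)\,[\text{row }(k,a),\text{ column index }k]=W_a(s_a-t)+(W_a-V_a)t.$$
Take $t=\gamma$ for each label, and $t=\alpha$ or $t=\beta$ for the pass. Then (14) and (16) give condition 3. For a small constant $\xi$, Lemma 4.5 now solves the circuit.

*Step 6: rational payoffs.* The game has polynomial size, and $\varepsilon$ is inverse polynomial. Its payoffs are affine functions, with polynomially bounded rational coefficients, of at most $3d+2$ numbers in $[-1,1]$. These are the coordinates of $x$, $y^\circ$ and $v$, and the two values $G(y^\circ\pm hv)$.

Enumerate all choices of these numbers on a sufficiently fine inverse polynomial grid, discarding games with a payoff outside $\Omega$. One of the polynomially many remaining games has all payoffs within $\varepsilon/2$ of the game above, so its $\varepsilon/2$-CEs are $\varepsilon$-CEs of that game. Request an $\varepsilon/2$-CE of each game, decode it, and return an assignment that satisfies the circuit. ∎

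If the numbers in Step 6 can be approximated in polynomial time, the enumeration is unnecessary and the reduction is many-one. Adding players with a single action extends the theorem to every fixed $n\ge2$. Theorems 4.2, 4.3, 4.7 and 4.8 together establish Table 1.

The classification also applies to games in which each action profile yields a lottery over a fixed finite set of ordered prizes.

**Corollary 4.9.** *Fix a continuous preference over such lotteries that is strictly monotone in first-order stochastic dominance and can be decided in polynomial time. Suppose that PPAD cannot be solved in polynomial time. Then correlated equilibria of two-player games admit an FPTAS if and only if the preference satisfies betweenness. Those of polymatrix games admit an FPTAS if and only if it is an expected utility preference.*

*Proof.* Number the prizes $0,\dots,d$, and let $y_o$ be the probability of receiving prize $o$ or better. Lotteries form the polytope $\Omega=\{1\ge y_1\ge\dots\ge y_d\ge0\}$, and mixing lotteries averages their vectors. A continuous representation of the preference is admissible.

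Betweenness, in its weak form, ranks every mixture of two lotteries between them (see Dekel, 1986). This is flatness. Expected utility is ordinal linearity. The claim now follows from Table 1. ∎

## 5 Conclusion and Future Work

Single-signal correlated equilibria exist for all continuous utilities, but they keep their computational advantage only when indifference sets are flat. For flat utilities and a fixed number of players, a polynomial family of linear programmes replaces the single programme of Hart and Schmeidler. For any curved utility, no efficiently constructible family can do so unless PPAD is solvable in polynomial time. Likewise, an efficient learning rule whose empirical play reached an $\varepsilon$-CE in polynomially many rounds would solve PPAD in randomised polynomial time.

Several questions remain. Our two players receive different payoff vectors, whereas those of Rădulescu et al. share one, and the classification for shared payoffs may differ. We have not settled exponentially small $\varepsilon$ for flat, non-linear utilities with a fixed number of players. Our constants are very large, so the results say little about small games. Finally, the lower bounds rely on signals being action recommendations, evaluated one at a time. They do not cover multi-signal equilibria or mediators with larger signal alphabets.
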